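# The Limits of Decentralized Policy Optimization in Random Cooperative Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized policy optimization (DPO) stops short of the global optimum in a randomly generated cooperative game, and its authors leave this gap to future methods. We determine how far the gap can be closed. Consider $N$ agents with $K$ actions each and i.i.d. rewards, and give a learner the exact decentralized critics of $T$ adaptively chosen joint policies. The best attainable normalized return is $1-\Theta(1/(TNK))$ for uniform rewards and $\sqrt{2\log(TNK)}+o(1)$ for Gaussian rewards. These limits hold even for centralized learners that know the transitions, and a fully decentralized search attains them. They follow from a dimension-free inequality for adaptive, noiseless linear measurements of a non-Gaussian vector. For bounded rewards with a density bounded below on some interval, it says that an exact average over any number of joint actions is worth only a constant number of table look-ups.

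## 1 Introduction

In fully decentralized cooperative learning, each agent improves its policy with a critic that averages out its teammates' actions. Independent PPO (IPPO; de Witt et al., 2020) and DPO (Su & Lu, 2022) both work this way. Su and Lu compare the two on a game with randomly generated rewards and transitions. DPO does better, but both stay below the optimum. In their Section 4.1 and again in their discussion, the authors present this gap as room for better algorithms.

It is not obvious how much room there is. Worst-case games with a hidden optimum say little about a random game. Counting observed rewards does not settle the question either. An exact critic depends on all $K^N$ joint actions and has unlimited precision. For two agents and rewards in a known countable set, one evaluation can even reveal the whole table (Hadiji et al., 2023).

In this paper, we find the ***best possible learning curve*** for continuous random rewards. With the number of states fixed, the normalized returns are as follows. Section 4 gives the precise statements.

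| Rewards | Global optimum | Best after $T$ iterations |
|---|---|---|
| Uniform on $[0,1]$ | $1-\Theta(K^{-N})$ | $1-\Theta(1/(TNK))$ |
| Gaussian | $r^*+o(1)$, with $r^*=\sqrt{2N\log K}$ | $\sqrt{2\log(TNK)}+o(1)$ |
| Gaussian, with critics of $e^{\beta r}$ | $r^*+o(1)$ | $(1+o(1))\min\{r^*,\,2\beta+\sqrt{2\log T}\}$ |

The first two rows are what one gets by reading $TNK$ random entries and keeping the best. No choice of surrogate, penalty, step size or communication scheme improves on them.

All three limits come from Theorem 1, which bounds the entire distribution of the reward that a learner finds. The main difficulty is that the measurements are noiseless and the rewards may have bounded support. We change one reward while adjusting the others so that every answer stays the same. This adjustment is costly for rewards near the edge of the support. A self-bounding argument shows that the learner cannot concentrate its queries on those rewards.

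## 2 Related Work

**Independent policy optimization.** Convergence rates to Nash equilibria are known in potential games and Markov potential games (Cen et al., 2022; Ding et al., 2022). So are exponential lower bounds for particular dynamics (Anagnostides et al., 2026). We study the return rather than the Nash gap, and we allow every update rule. Hadiji et al. (2023) study the same exact feedback in two-player zero-sum games and prove worst-case lower bounds with an adversary argument.

**Random games.** Durand & Gaujal (2016) analyze best responses in random potential games. For an i.i.d. Gaussian table of size $n$, Wüthrich et al. (2021) show that $T$ look-ups yield asymptotically a fraction $\sqrt{\log T/\log n}$ of the optimum. Both works observe single entries, so the unobserved entries remain independent of the history. Mixed policies destroy this property.

**Adaptive sensing.** The closest method is that of Arias-Castro et al. (2013). They compare the laws of the observations with and without a planted coordinate, and sum the costs over coordinates. We borrow this plan. Their calculation uses Gaussian measurement noise, and Price & Woodruff (2013) use a Gaussian background vector. Zhang et al. (2026) handle exact observations by tracking posterior means of strongly log-concave priors. To our knowledge, no earlier result bounds the law of the selected entry for noiseless queries to a general i.i.d. table.

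## 3 Method

We first fix the model and express decentralized critics as linear queries. We then prove the lower bound, and finally give the algorithms that match it.

### 3.1 Preliminaries

**Random cooperative game.** There are $N$ agents with $K\ge2$ actions each, and so $n=K^N$ joint actions. The state space $S$ is finite and fully observed, and $\gamma\in[0,1)$. The rewards $r(s,a)$ are drawn once, independently, from a law $\mu$. The transitions $P$ and the initial distribution are arbitrary, and may be random if they are independent of $r$. We assume that

$$\mu\text{ has a density, which is at least }\lambda>0\text{ on an interval }[x_0-\ell,x_0+\ell],\quad \ell>0.\tag{1}$$

**Performance.** Let $J(\pi)$ be the discounted return. For the stationary joint policy $\hat\pi$ that a learner outputs, write $\bar J=(1-\gamma)J(\hat\pi)$. Draw $\hat a_s\sim\hat\pi(\cdot|s)$ for every $s$, and independently draw $\hat s$ from the normalized discounted state distribution of $\hat\pi$. Put $R=r(\hat s,\hat a_{\hat s})$. Then

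$$\bar J=\mathbb E[R\mid\text{the game and }\hat\pi].\tag{2}$$

We write $z^{a\to x}$ for the vector $z$ with coordinate $a$ replaced by $x$. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$.

### 3.2 Decentralized Critic

In one *iteration*, the agents choose a product policy $\pi$. Agent $i$ then receives the exact values of

$$r_{\pi^{-i}}(s,a_i)=\mathbb E_{a_{-i}\sim\pi^{-i}}\,r(s,a_i,a_{-i}),\qquad P_{\pi^{-i}}(\cdot|s,a_i)=\mathbb E_{a_{-i}\sim\pi^{-i}}P(\cdot|s,a_i,a_{-i})$$

for all $s$ and $a_i$. These data define the Bellman operator whose fixed point is the decentralized critic of Su & Lu (2022). They therefore determine the agent's Q-function, its advantage, the state distribution and the DPO surrogate.

Our lower bound covers a larger class. A *$q$-query learner* is a centralized, randomized, Borel measurable algorithm that knows everything except $r$. It adaptively picks a state $s$ and a vector $u\in\mathbb R^n$ and receives $\langle u,r(s,\cdot)\rangle$. It does so at most $q\ge1$ times per state.

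Each $r_{\pi^{-i}}(s,a_i)$ is one such query. Hence every algorithm with $T$ iterations is a $q$-query learner with $q=TNK$. This includes DPO, IPPO and independent natural policy gradient when they use exact decentralized advantages. Sample-based methods are covered too, at one query per sampled reward.

### 3.3 Lower Bound

**Theorem 1.** *There is an absolute constant $C_0$ such that, under (1), every $q$-query learner and every Borel set $E$ satisfy*

$$\Pr(R\in E)\le\frac{C_0|S|\,q}{\lambda\ell^3}\int_E\big(\ell^2+(x-x_0)^2\big)\,\mu(dx).$$

The bound does not depend on the number of joint actions. We first treat one convenient density and then reduce the general case to it. Let $f(z)=\frac{35}{32}(1-z^2)_+^3$, which is a $C^2$ probability density. On $(-1,1)$ define

$$g=\frac{f'}{f}=\frac3{1+z}-\frac3{1-z},\qquad \omega=-g'=\frac3{(1+z)^2}+\frac3{(1-z)^2}.$$

We have $\omega\ge6$, $g^2\le3\omega$ and $|g|\le\omega$, and the function $\omega f$ is bounded. In the two lemmas, $n$ is arbitrary and $Z\in\mathbb R^n$ has density $F(z)=\prod_bf(z_b)$. We write $g_b=g(Z_b)$, $\omega_b=\omega(Z_b)$ and $\mathbf g=(g_b)_b$.

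A *strategy* of length $q\le n$ consists of orthonormal vectors $u_1,\dots,u_q$. On input $z\in\mathbb R^n$ the answers are $y_k=\langle u_k,z\rangle$, and $u_k$ is a Borel function of $y_1,\dots,y_{k-1}$. Let $\Pi=\sum_ku_ku_k^\top$ and $h_a=\Pi_{aa}\in[0,1]$. Both are functions of the input, which is $Z$ unless shown otherwise. Since $\Pi$ is a projection, $\sum_ah_a=q$ and $\sum_a\Pi_{ab}^2=h_b$. Put

$$W=\mathbb E\sum_bh_b\omega_b,\qquad\text{so that }6q\le W<\infty.$$

**Lemma 1.** *Every strategy satisfies $\mathbb E\langle\mathbf 1,\Pi\mathbf g\rangle=0$, $\ \mathbb E\langle Z,\Pi\mathbf g\rangle=-q$ and $\ \mathbb E\|\Pi\mathbf g\|^2=W$.*

*Proof.* The inputs whose first $k$ answers equal $y\in\mathbb R^k$ form an affine subspace $\mathcal H_k(y)$ of codimension $k$. On $\mathcal H_{k-1}(y)$, the vector $u_k$ is a constant unit vector parallel to that subspace. Fubini's theorem and induction on $k$ give

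$$\int_{\mathbb R^n}G=\int_{\mathbb R^k}\Big(\int_{\mathcal H_k(y)}G\Big)dy\tag{3}$$

for every nonnegative or integrable Borel function $G$.

Fix $\mathcal H=\mathcal H_{k-1}(y)$ and $u=u_k$. Since $F$ is $C^2$ with compact support, integration by parts within $\mathcal H$ gives

$$\int_{\mathcal H}\langle u,\mathbf 1\rangle\,\partial_uF=0,\qquad\int_{\mathcal H}\langle u,z\rangle\,\partial_uF=-\int_{\mathcal H}F,\qquad\int_{\mathcal H}\partial_u^2F=0.$$

In the open cube $(-1,1)^n$,

$$\partial_uF=F\langle u,\mathbf g\rangle,\qquad\partial_u^2F=F\Big(\langle u,\mathbf g\rangle^2-\sum_b\langle u,e_b\rangle^2\omega_b\Big),$$

and both derivatives vanish elsewhere. Integrate over $y$ using (3), and sum over $k$. ∎

The next lemma bounds the total query weight that a planted value can attract. The value may lie outside the support of $f$.

**Lemma 2.** *There is an absolute constant $C_1$ such that every strategy satisfies*

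$$\Lambda(x):=\sum_a\mathbb E\,h_a(Z^{a\to x})\le C_1q(1+x^2)\qquad\text{for almost every }x\in\mathbb R.$$

*Proof.* **Step 1: change one coordinate without changing the answers.** Fix $a$. Where $h_a<1$, set $w=(e_a-\Pi e_a)/(1-h_a)$. Then $w_a=1$ and $\Pi w=0$, and $w$ is constant on each $\mathcal H_q(y)$. On $\{h_a<1\}\times\mathbb R$ define

$$\Psi(z,x)=\big(z+(x-z_a)w,\ z_a\big).$$

This map is an affine involution of each $\mathcal H_q(y)\times\mathbb R$ in its domain, so it preserves volume there. By (3), it preserves Lebesgue measure.

For a Borel function $\zeta\ge0$, let $G(z,x)=\zeta(z_a)(1-h_a(z))f(x)\prod_{b\ne a}f(z_b)$. Use $\int G=\int G\circ\Psi$, and discard from the second integral all $z$ outside the open cube. This gives

$$\int\zeta(x)\,\mathbb E[1-h_a(Z^{a\to x})]\,dx\ \ge\ \int\zeta(x)\,\mathbb E[(1-h_a)L_a]\,dx,$$

where

$$L_a=\prod_{b\ne a}\frac{f(Z_b+v_b)}{f(Z_b)},\qquad v_b=-\frac{(x-Z_a)\Pi_{ab}}{1-h_a},$$

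and $L_a=0$ when $h_a=1$. Since $\zeta$ is arbitrary, for almost every $x$,

$$\Lambda(x)\le\sum_a\mathbb E\big[1-(1-h_a)L_a\big].\tag{4}$$

**Step 2: bound each term.** Define

$$Y_a=(x-Z_a)\sum_{b\ne a}\Pi_{ab}g_b,\qquad D_a=(x-Z_a)^2\sum_{b\ne a}\Pi_{ab}^2\omega_b.$$

We claim that

$$1-(1-h_a)L_a\le Y_a+Y_a^2+3h_a+7D_a.\tag{5}$$

Suppose $h_a>1/2$ or $D_a>3/16$. Since $Y_a+Y_a^2\ge-1/4$, the right side is at least $1$, and (5) holds.

Otherwise $v_b^2\omega_b\le4D_a\le3/4$ for each $b\ne a$, which implies $|v_b|\le(1-|Z_b|)/2$. Hence $\omega\le4\omega_b$ between $Z_b$ and $Z_b+v_b$. Taylor's theorem for $\log f$ gives

$$L_a\ge1+\log L_a\ge1+\sum_{b\ne a}(v_bg_b-2v_b^2\omega_b)=1-\frac{Y_a}{1-h_a}-\frac{2D_a}{(1-h_a)^2}.$$

So the left side of (5) is at most $h_a+Y_a+4D_a$, which proves the claim.

**Step 3: sum over coordinates.** Let $B=1+|x|$, so that $|x-Z_a|\le B$. We have $Y_a=(x-Z_a)\big((\Pi\mathbf g)_a-h_ag_a\big)$. Lemma 1 and the projection identities give

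$$\begin{aligned}
\sum_a\mathbb EY_a&=q-\sum_a\mathbb E[(x-Z_a)h_ag_a]\le q+BW,\\
\sum_a\mathbb EY_a^2&\le2B^2\Big(\mathbb E\|\Pi\mathbf g\|^2+\mathbb E\sum_ah_a^2g_a^2\Big)\le8B^2W,\\
\sum_a\mathbb ED_a&\le B^2\,\mathbb E\sum_b\omega_b\sum_a\Pi_{ab}^2=B^2W.
\end{aligned}$$

Combining these with (4), (5) and $q\le W/6$ yields

$$\Lambda(x)\le17(1+|x|)^2\,W\qquad\text{for almost every }x.\tag{6}$$

**Step 4: bound $W$ by itself.** Conditioning the $b$-th summand on $Z_b$ shows that $W=\int\Lambda\omega f$ and $q=\int\Lambda f$. Choose an absolute constant $\omega_0$ with $\int_{\{\omega>\omega_0\}}\omega f\le1/136$. By (6), $\Lambda\le68W$ almost everywhere on $(-1,1)$. Therefore

$$W\le\omega_0\int\Lambda f+68W\int_{\{\omega>\omega_0\}}\omega f\le\omega_0q+\frac W2.$$

Since $W$ is finite, $W\le2\omega_0q$. Now (6) proves the lemma with $C_1=68\omega_0$. ∎

*Proof of Theorem 1.* We have $\Pr(R\in E)\le\sum_s\Pr(r(s,\hat a_s)\in E)$, so fix $s$. Condition on the rest of the game and on all random seeds, including the one used to draw $\hat a_s$. Then $\hat a=\hat a_s$ is a deterministic function of at most $q$ adaptive affine queries to $X=(r(s,\cdot)-x_0\mathbf 1)/\ell$. Extend the learner measurably to all inputs in $\mathbb R^n$ if necessary. Let $\tilde\mu$ and $\tilde E$ be the rescaled law and set.

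By (1), $\tilde\mu=pf+(1-p)\nu$ with $p=\frac{32}{35}\lambda\ell$ and some probability law $\nu$. We can thus generate $X$ from a random set $I$ that contains each index independently with probability $p$. The coordinates in $I$ are drawn from $f$ and the others from $\nu$. The vector $X^{a\to x}$ is independent of both $X_a$ and the event $a\in I$. Hence

$$\Pr(X_{\hat a}\in\tilde E)=\int_{\tilde E}\sum_a\Pr\big(\hat a(X^{a\to x})=a\big)\,\tilde\mu(dx)=\frac1p\,\mathbb E\int_{\tilde E}\sum_{a\in I}\mathbb 1\{\hat a(X^{a\to x})=a\}\,\tilde\mu(dx).$$

Condition further on $I$ and on the coordinates outside it. The learner now queries a vector in $\mathbb R^I$ whose coordinates are i.i.d. with density $f$. Let it make one last query, $e_{\hat a}$, whenever $\hat a\in I$.

Skip queries whose answers are already determined, orthonormalize the rest, and pad. This gives a strategy of length $\min\{q+1,|I|\}\le2q$. On every input it satisfies $\mathbb 1\{\hat a=a\}\le h_a$ for all $a\in I$. Lemma 2 applies, and its exceptional set is $\tilde\mu$-null because $\tilde\mu$ has a density. Therefore

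$$\Pr(X_{\hat a}\in\tilde E)\le\frac{2C_1q}{p}\int_{\tilde E}(1+x^2)\,\tilde\mu(dx).$$

Undo the rescaling and sum over $s$. ∎

If $\mu$ has bounded support, the theorem reads

$$\Pr(R\in E)\le C'q\,\mu(E),\tag{7}$$

where $C'$ depends only on $\mu$ and $|S|$. ***Up to a constant, a learner with exact critics obeys the same union bound as a learner that reads $q$ entries of the table.***

### 3.4 Algorithm

The matching algorithms are fully decentralized. Apart from parameters fixed in advance, each agent uses only its index, the iteration count, private randomness and its own feedback. Since $r_{\pi^{-i}}(s,\cdot)$ depends only on the policies at $s$, all states are handled in parallel.

**Algorithm 1** (agent $i$, state $s$, threshold $x$). Repeat the following phase, which takes two iterations.

1. Play a probe policy, receive $r_{\pi^{-i}}(s,\cdot)$, and choose a candidate action $b_i$.
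2. Play $b_i$ deterministically and receive the new $r_{\pi^{-i}}(s,\cdot)$.
3. If $r_{\pi^{-i}}(s,b_i)\ge x$, stop and keep $b_i$.

In step 3 every agent reads the same number $r(s,b)$, so the agents stop together. We say that the algorithm *fails* at $s$ if they have not stopped after $T$ iterations.

**Line search.** The probe is a deterministic action, drawn uniformly at random in each phase. If $\max r_{\pi^{-i}}(s,\cdot)\ge x$, the candidate is a maximizer. Otherwise it is the probe action.

**Proposition 1.** *Let $T\ge2$, $q=TNK\le n$ and $\mu[x,\infty)=M/q>0$. Line search fails at a given state with probability at most $e^{-M/24}+4/M+4M/T$.*

*Proof.* Call a joint action good if its reward is at least $x$, which has probability $\delta=M/q$. Let $U$ be the number of good actions, and let $U_b$ be the number in the Hamming ball of radius one around $b$. The ball has $d=N(K-1)+1\in[NK/2,NK]$ elements.

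A phase with joint probe $b$ succeeds if $U_b=1$. Indeed, either $b$ is good and nobody moves, or exactly one agent moves, and it moves to the good action. The number of such probes is at least

$$\sum_b\big(U_b-U_b(U_b-1)\big)=dU-\sum_bU_b(U_b-1).$$

By Chebyshev's inequality, $U<n\delta/2$ has probability at most $4/(n\delta)\le4/M$. The last sum has mean at most $nd^2\delta^2$, so it exceeds $nd\delta/4$ with probability at most $4d\delta\le4M/T$.

For any table outside these two events, each phase succeeds independently with probability at least $d\delta/4$. There are at least $T/3$ phases, so all of them fail with probability at most $e^{-Td\delta/12}\le e^{-M/24}$. ∎

**Block search.** Agents $1,\dots,k$ probe with the uniform policy and choose a greedy candidate. The other agents play the base-$K$ digits of the phase number in both iterations. The phases thus run through disjoint blocks of $m=K^k$ joint actions. This is the bit-testing idea used to find heavy hitters (Cormode & Muthukrishnan, 2005).

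**Proposition 2.** *Let $X\sim\mu$ be nonnegative, let $x=1$ and $\delta=\Pr(X\ge1)$, and let $v\ge\mathbb E\min(X,1)^2$. If $1\le k\le N$ and $34Nmv\le1$, block search fails at a given state with probability at most $\exp\big(-\frac\delta2\min\{m\lfloor T/2\rfloor,n\}\big)$.*

*Proof.* Fix a block with rewards $X_a$ and an action $a^*$ in it. Condition on $X_{a^*}\ge1$. Let $\bar\mu=\mathbb E\min(X,1)\le\sqrt v<1/2$. For $i\le k$ and each action $j$ of agent $i$, define

$$\Sigma_{ij}=\sum_{a\ne a^*:\ a_i=j}\big(\min(X_a,1)-\bar\mu\big),$$

where $a$ ranges over the block.

Some other entry is at least $1$ with probability at most $m\delta\le mv$. By Chebyshev's inequality, some $|\Sigma_{ij}|$ is at least $1/4$ with probability at most $16kmv$. So with probability at least $1/2$, neither happens.

In that case the sum of $X_a$ over $a_i=j$ is above $m\bar\mu/K+1/4$ for $j=a_i^*$, and below it for every other $j$. Agent $i$'s feedback is proportional to these sums, so the agents choose $a^*$.

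These events are disjoint for different $a^*$. Each block therefore succeeds with probability at least $m\delta/2$, and different blocks are independent. ∎

## 4 Optimal Learning Curves

We now combine the two sides. Throughout, $|S|$ is fixed and $q=TNK$. The transitions and the discount factor are arbitrary.

### 4.1 The Didactic Example with Bounded Rewards

Define $\operatorname{rank}(x)=\mu[x,\infty)$, so that a smaller rank means a better reward.

**Theorem 2.** *Let $\mu$ satisfy (1) and have bounded support, and let $\eta\in(0,1)$. There are $c,C>0$, depending only on $\mu$, $|S|$ and $\eta$, such that:*

1. *Every algorithm with $T$ iterations has $\operatorname{rank}(R)\ge c/(TNK)$ with probability at least $1-\eta$.*
2. *If $C\le T\le K^N/(NK)$, line search has $\operatorname{rank}(R)\le C/(TNK)$ with probability at least $1-\eta$.*

*For rewards uniform on $[0,1]$, both statements also hold with $1-\bar J$ in place of $\operatorname{rank}(R)$.*

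*Proof.* For $\epsilon\le1$, the set $\{\operatorname{rank}\le\epsilon\}$ has $\mu$-measure $\epsilon$, so the first statement follows from (7). For the second, apply Proposition 1 at every state. Choose first $M$ and then $C>M$ so that $|S|(e^{-M/24}+4/M+4M/C)\le\eta$.

For uniform rewards, success at every state gives $\bar J\ge1-M/q$. Conversely, on the event $\bar J\ge1-\epsilon$, (2) and Markov's inequality give $R\ge1-2\epsilon$ with conditional probability at least $1/2$. Hence (7) gives $\Pr(\bar J\ge1-\epsilon)\le4C'q\epsilon$. ∎

With uniform rewards, the optimal normalized return is at least $1-M/n$ with probability at least $1-|S|e^{-M}$. Finding an optimal policy with constant probability therefore takes $\Omega(K^N/(NK))$ iterations.

### 4.2 Gaussian Rewards

**Theorem 3.** *Let the rewards be standard normal, and let $T\to\infty$ with $TNK\le K^N$. Fix $\epsilon>0$. Every algorithm with $T$ iterations has $\bar J\le\sqrt{2\log(TNK)}+\epsilon$ with probability tending to one. Line search has $\bar J\ge\sqrt{2\log(TNK)}-\epsilon$ with probability tending to one.*

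*Proof.* For $t\ge1$, Jensen's inequality, (2) and Theorem 1 give

$$\mathbb E(\bar J-t)_+\le\mathbb E(R-t)_+\le Cq\int_t^\infty(x-t)(1+x^2)\varphi(x)\,dx\le12Cq\,\varphi(t).$$

The last step uses $\varphi(t+u)\le\varphi(t)e^{-tu}$. At $t=\sqrt{2\log q}+\epsilon/2$ the right side tends to zero, and Markov's inequality gives the first claim.

For the second, take $M=\min\{\sqrt T,\log q\}$ in Proposition 1. The failure probability tends to zero, and the threshold is $\bar\Phi^{-1}(M/q)=\sqrt{2\log q}-o(1)$. ∎

The optimal normalized return lies between $\min_s\max_ar(s,a)$ and $\max_{s,a}r(s,a)$. Both equal $r^*+o(1)$ in probability, where $r^*=\sqrt{2\log n}$. For fixed $K$, reaching a fraction $\alpha\in(0,1)$ of the optimum thus takes $K^{(\alpha^2+o(1))N}$ iterations. Polynomially many iterations reach only a fraction $O(\sqrt{\log N/N})$.

### 4.3 Exponentiated Rewards

Exponential utilities have been used to steer agents toward better local optima (Sinha et al., 2026). Suppose the feedback is computed from $e^{\beta r}$ instead of $r$, while $R$ and $\bar J$ still refer to the Gaussian reward $r$. Theorem 1 again gives the right answer, and here its quadratic weight matters.

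**Theorem 4.** *Fix $K$ and $\kappa,\tau>0$. Let $N\to\infty$ with $\beta=\kappa r^*$ and $T=\lceil n^\tau\rceil$, and put $\alpha^*=\min\{1,2\kappa+\sqrt\tau\}$. Fix $\epsilon>0$. Every algorithm with $T$ iterations has $\bar J\le(\alpha^*+\epsilon)r^*$ with probability tending to one. Block search has $\bar J\ge(\alpha^*-\epsilon)r^*$ with probability tending to one.*

*Proof.* Let $\ell=e^{2\beta^2}$. For $\beta\ge1$, the density $\varphi(\beta^{-1}\log x)/(\beta x)$ of $e^{\beta r}$ is at least $c/(\beta\ell^2)$ on $[\ell,3\ell]$, for an absolute $c>0$. Also $\ell^2+(x-2\ell)^2\le2x^2$ for $x\ge\ell$. Applying Theorem 1 to the transformed table gives, for $t\ge2\beta$,

$$\Pr(R\ge t)\le\frac{C\beta q}{\ell}\,\mathbb E\big[e^{2\beta r}\mathbb 1\{r\ge t\}\big]=C\beta q\,\bar\Phi(t-2\beta).$$

Integrating, $\mathbb E(\bar J-t)_+\le C\beta q\,\varphi(t-2\beta)$. Since $\beta q=n^{\tau+o(1)}$, this tends to zero at $t=(2\kappa+\sqrt\tau+\epsilon/2)r^*$. Together with $\bar J\le\max_{s,a}r(s,a)$, this proves the first claim.

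For the second, fix $0<\alpha<\alpha^*$ and let $t=\alpha r^*$. Rescale the transformed reward to $X=e^{\beta(r-t)}$. Then $\delta=\Pr(X\ge1)=n^{-\alpha^2+o(1)}$. With $\theta=\min\{2\beta,t\}$,

$$\mathbb E\min(X,1)^2\le\mathbb Ee^{\theta(r-t)}=n^{-\alpha^2+(\alpha-2\kappa)_+^2}=:v.$$

Let $m=K^k$ be the largest power of $K$ with $34Nmv\le1$. The exponent of $n$ in $v$ lies in $(-1,0)$, so $1\le k\le N$ for large $N$. Moreover,

$$Tm\delta=n^{\tau-(\alpha-2\kappa)_+^2+o(1)}\to\infty,\qquad n\delta\to\infty.$$

By Proposition 2, with probability tending to one the agents find a reward of at least $t$ at every state. ∎

The iteration exponent $(\alpha-2\kappa)_+^2$ vanishes for all $\alpha<1$ exactly when $\beta\ge r^*/2$. The value $r^*/2$ is also where the partition function of the random energy model stops having Gaussian fluctuations (Bovier et al., 2002).

## 5 Conclusion

We determined how much of a random cooperative game's optimum can be reached with exact decentralized critics. The answer is tight up to constants for bounded rewards, and up to an additive $o(1)$ for Gaussian rewards. In both cases a decentralized random search matches every centralized method with the same feedback. The gap observed by Su and Lu can be narrowed, but closing it takes exponentially many iterations in the number of agents, whatever surrogate is built on these critics.

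## References

I. Anagnostides, I. Panageas, N. Patris, and T. Sandholm. (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248, 2026.

E. Arias-Castro, E. J. Candès, and M. A. Davenport. On the fundamental limits of adaptive sensing. *IEEE Transactions on Information Theory*, 2013.

A. Bovier, I. Kurkova, and M. Löwe. Fluctuations of the free energy in the REM and the p-spin SK models. *Annals of Probability*, 2002.

S. Cen, F. Chen, and Y. Chi. Independent natural policy gradient methods for potential games: Finite-time global convergence with entropy regularization. arXiv:2204.05466, 2022.

G. Cormode and S. Muthukrishnan. What's hot and what's not: Tracking most frequent items dynamically. *ACM Transactions on Database Systems*, 2005.

C. S. de Witt et al. Is independent learning all you need in the StarCraft multi-agent challenge? arXiv:2011.09533, 2020.

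D. Ding, C.-Y. Wei, K. Zhang, and M. R. Jovanović. Independent policy gradient for large-scale Markov potential games: Sharper rates, function approximation, and game-agnostic convergence. arXiv:2202.04129, 2022.

S. Durand and B. Gaujal. Complexity and optimality of the best response algorithm in random potential games. In *SAGT*, 2016.

H. Hadiji, S. Sachs, T. van Erven, and W. Koolen. Towards characterizing the first-order query complexity of learning (approximate) Nash equilibria in zero-sum matrix games. arXiv:2304.12768, 2023.

E. Price and D. P. Woodruff. Lower bounds for adaptive sparse recovery. In *SODA*, 2013.

A. Sinha, M. Geist, and A. Mahajan. Risk-seeking conservative policy iteration with agent-state based policies for Dec-POMDPs with guaranteed convergence. arXiv:2604.09495, 2026.

K. Su and Z. Lu. Decentralized policy optimization. arXiv:2211.03032, 2022.

M. Wüthrich, B. Schölkopf, and A. Krause. Regret bounds for Gaussian-process optimization in large domains. In *NeurIPS*, 2021.

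H. Zhang, C. Zhang, Z. Qi, and Z. Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558, 2026.

## Appendix A: Discussion

**The original experiment.** Su and Lu do not specify their reward distribution, and we model it as i.i.d. subject to (1). Some continuity assumption is necessary, by the one-query identification result of Hadiji et al. (2023, Theorem 4). Our constant $C_0$ is large. The theorems describe how the game scales, and do not predict the numerical gap for six agents with five actions.

**Monotonicity.** The lower bounds apply to monotone algorithms as a special case. The matching algorithms explore, and their probes may lower the return. We do not claim that a monotone algorithm attains the same rates.

**Other critics.** Theorem 1 covers linear feedback on the reward, or on one fixed transformation of it whose law satisfies (1). It does not cover exact nonlinear feedback, such as the maximum over the teammates' actions, which reveals the best joint action of a one-state game at once. Methods that estimate such quantities from sampled rewards are covered, with $q$ equal to the number of samples.
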